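\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\ee{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\ve{\varepsilon}
\def\es{\mathcal{S}}

\begin{document}
\title{Impulse control with an average reward per unit time:\\ two critical rates of ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider impulse control of a Feller-Markov process with a bounded continuous running reward, a compact set of targets and a continuous cost of impulses which is separated from zero and may be unbounded. The uncontrolled process is ergodic in total variation, locally uniformly in the initial point, at a nonincreasing doubling rate $h$. Palczewski and Stettner solved the long-run problem for integrable $h$ under further conditions. We show that integrability cannot be weakened and that it suffices on its own. It is necessary and sufficient for each of the following to hold in all models of rate $h$: normalised discounted values converge; the time-average and ratio-average values agree; a stationary strategy is optimal; the Bellman equation has a continuous solution whenever intervening pays. There is also a second threshold: the optimal value equals the lower limit of normalised discounted values in all models of rate $h$ if and only if $th(t)\to0$. The counterexamples are irreducible Markov chains on countable subsets of the line.
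\end{abstract}

\section{Introduction}

Consider a Feller-Markov process $(X_t)$ on a locally compact separable metric space $E$, and a nonempty compact set $U\subseteq E$. A controller may at any time move the process from its current state $x$ to a point $\xi\in U$, which adds $c(x,\xi)$ to the reward. The function $c$ is continuous and $c\le -k$ for a constant $k>0$. Its growth is not restricted. The running reward $f$ is continuous and bounded. We call $(X,U,f,c)$ a \emph{model}.

A strategy $V=(\tau_i,\xi_i)$ lists the times and targets of impulses. The controlled process is constructed as in \cite{Robin78,St83}, and $X_{\tau_i-}$ denotes the state to which the $i$-th impulse is applied. Strategies are required to be \emph{admissible}: $\tau_i\uparrow\infty$ a.s., with infinite values allowed. A strategy is \emph{integrable} if all $\ee^x\tau_i$ are finite. It is \emph{stationary} if it intervenes as soon as the process is in a fixed Borel set, possibly empty, and the target is a fixed Borel function of the state. Put
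\begin{align*}
R_T(x,V)&=\ee^x\Big\{\int_0^Tf(X_s)ds+\sum_{\tau_i\le T}c(X_{\tau_i-},\xi_i)\Big\},
\qquad J(x,V)=\liminf_{T\to\infty}\frac{R_T(x,V)}{T},\\
\hat J(x,V)&=\liminf_{n\to\infty}\frac1{\ee^x\tau_n}\ee^x\Big\{\int_0^{\tau_n}f(X_s)ds+\sum_{i\le n}c(X_{\tau_i-},\xi_i)\Big\},\\
J_\alpha(x,V)&=\ee^x\Big\{\int_0^\infty e^{-\alpha s}f(X_s)ds+\sum_{\tau_i<\infty}e^{-\alpha\tau_i}c(X_{\tau_i-},\xi_i)\Big\}.
\end{align*}
The suprema of $R_T$, $J$, $\hat J$ and $J_\alpha$ over strategies (integrable ones for $\hat J$) are denoted by $u_T(x)$, $\bar\lambda(x)$, $\hat\lambda(x)$ and $v_\alpha(x)$. The associated Bellman equation for a function $w$ and a constant $\lambda$ is
\begin{equation}\label{bellman}
w(x)=\sup_{\tau:\ \ee^x\tau<\infty}\ee^x\Big\{\int_0^\tau(f(X_s)-\lambda)ds+Mw(X_\tau)\Big\},\qquad Mw(x)=\sup_{\xi\in U}[c(x,\xi)+w(\xi)].
\end{equation}
When $c$ is bounded one may equally use bounded stopping times, which gives the formulation of \cite{PS}.

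The problem was first studied for uniformly ergodic processes \cite{Robin81,St83}. Palczewski and Stettner \cite{PS} admitted unbounded costs and assumed that the transition probabilities approach an invariant measure $\mu$ according to
\begin{equation}\label{rate}
\|P_t(x,\cdot)-\mu\|_{TV}\le K(x)h(t),
\end{equation}
with $K$ locally bounded and $h$ integrable. They solved the Bellman equation when $\limsup_{\alpha\to0}\alpha v_\alpha>\mu(f)$, under uniform integrability conditions on $K(X_t)$ and on the cost, a recurrence condition on $U$ and a lower bound on the potential of $f$. A tightness condition in place of the last bound gave them $\ve$-optimal strategies. Stettner \cite{St22} later used approximation by stopped problems. He assumed a bounded cost and a solution of the Poisson equation which is bounded on one side and uniformly integrable along the process. The underlying stopping problem is treated in \cite{PSstop}, again for integrable $h$. Explicit solutions for one-dimensional models can be found in \cite{CS,HSZ}.

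We ask how slow the rate in \eqref{rate} may be. For nonincreasing $h$ satisfying a doubling condition, the answers are as follows (Theorems \ref{main1} and \ref{main2}).
\begin{itemize}
\item \emph{No non-integrable rate will do.} For each such $h$ there is a model with constant cost which satisfies all other hypotheses of \cite[Theorem 3.12]{PS}, but has neither a continuous solution of \eqref{bellman} nor a stationary optimal strategy. If the cost is the distance, subject to a minimum charge, the values themselves separate. With $0\le f\le1$, one can have $\hat\lambda$ and the rewards of all stationary strategies at most $\ve$, $\bar\lambda$ within $\ve$ of any prescribed $r\in[0,1]$, and $\limsup\alpha v_\alpha\ge1-\ve$.
\item \emph{An integrable rate is enough.} With none of the further conditions above, $\alpha v_\alpha$ converges to a constant $\lambda=\bar\lambda=\hat\lambda$, a stationary strategy is optimal, and \eqref{bellman} has a continuous solution if $\lambda>\mu(f)$.
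\item \emph{There is a second threshold.} The identity $\bar\lambda=\liminf\alpha v_\alpha$ holds in all models of rate $h$ if and only if $th(t)\to0$. The same condition characterises the existence of one strategy that is asymptotically optimal for all finite horizons.
\end{itemize}
Thus at the rate $1/(t\log t)$ the discounted values may oscillate, but their lower limit is always the optimal value. At the rate $1/t$ even the lower limit may be wrong.

Pathologies of these kinds are known in general dynamic programming. See \cite{FR} for non-existence of stationary optimal policies, \cite{LS,MS,BFZ} for gaps between discounted, finite-horizon and long-run values, and \cite{FHT} for recurrence conditions, uniform over policies, that yield the optimality equation. Our examples share with \cite{BFZ} the use of widely separated time scales. For Fekete's lemma with an error term, the de Bruijn--Erd\H os summability condition is known to be sharp \cite{FuR}, which is analogous to our first threshold. What is new here is that the thresholds are located exactly, in terms of the rate of the \emph{uncontrolled} process.

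Section 2 contains the assumptions and an estimate of return times. Sections 3 and 4 give the positive results for $th(t)\to0$ and for integrable $h$. Section 5 constructs the examples.

\section{Preliminaries}

A \emph{rate} is a nonincreasing function $h:[0,\infty)\to(0,\infty)$ which tends to $0$ and satisfies $h(t)\le d\,h(2t)$ for some constant $d$ and all $t$. With $\gamma=\log_2d$, iteration gives
\begin{equation}\label{doubling}
h(s)\le d\,(1+t/s)^\gamma h(t),\qquad s>0,\ t\ge0.
\end{equation}
We say that a model \emph{has rate $h$} if the following assumptions hold.
\begin{description}
\item[(A1)] The semigroup $P_t$ maps the space $\mathcal C_0$ of continuous functions vanishing at infinity into itself, and the process has right-continuous paths with left limits in $E$.
\item[(A2)] Inequality \eqref{rate} holds for all $x$ and $t$, with a probability measure $\mu$ and a function $K$ bounded on compact sets. Here $\|\nu\|_{TV}=\sup_{|\varphi|\le1}|\nu(\varphi)|$.
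\end{description}
By (A2), $\mu$ is the unique invariant probability measure. In particular it is ergodic.

\begin{remark}\rm
Every process considered in \cite{PS} has an integrable rate in this sense. Indeed, let \eqref{rate} hold with an arbitrary integrable $h$, and set
\[
h^*(t)=(1+t)^{-2}+\int_0^\infty\frac{(1+s)h(s)}{(1+s+t)^2}\,ds.
\]
This is an integrable rate with $d=4$, and $36h^*(t)\ge\inf_{s\le t}h(s)$ for $t\ge1$. The left-hand side of \eqref{rate} is nonincreasing in $t$, so (A2) holds with $h^*$.
\end{remark}

Under (A1) the process is strong Markov and quasi-left-continuous. We use two further known facts.
\begin{description}
\item[(F1)] For a compact $\Gamma$ and $T,\ve>0$ there is a compact set in which the process stays throughout $[0,T]$ with probability at least $1-\ve$, for all initial points in $\Gamma$ \cite[Proposition 2.1]{PS10}.
\item[(F2)] For bounded continuous $\varphi$ and $g$, the function $x\mapsto\sup_{\tau\le T}\ee^x\{\int_0^\tau\varphi(X_s)ds+g(X_\tau)\}$ is continuous, and one stopping time is optimal for all $x$ \cite[Lemma 3.1, Theorem 3.4]{PSstop}.
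\end{description}
As usual, conditioning a controlled process on its past up to a stopping time gives the process controlled by a shifted strategy.

After an affine change of $f$ and a rescaling of $c$, we assume that $0\le f\le1$. Then $u_T(x)\le u_{T+s}(x)\le u_T(x)+s$. We fix $z\in U$ and write $u_T=u_T(z)$. Let $N_T$ be the number of impulses in $[0,T]$, and let $c_\Gamma=\sup_{\Gamma\times U}|c|$. The letter $C$ denotes constants which may depend on the model and on a compact set $\Gamma$ of initial points. Tonelli's theorem gives
\begin{equation}\label{abel}
\alpha J_\alpha(x,V)=\int_0^\infty e^{-a}\,\alpha R_{a/\alpha}(x,V)\,da,
\qquad\text{and hence}\qquad \bar\lambda(x)\le\liminf_{\alpha\to0}\alpha v_\alpha(x).
\end{equation}

Fix a compact set $B\supseteq U$ with $\mu(B^c)\le1/(2d)$, and let $D=\inf\{t\ge0:X_t\in B\}$. For a controlled process, let $\rho_T$ be the time it would need after $T$ to reach $B$ if no further impulses were applied. Thus $\prob^x\{\rho_T>t\}=\ee^x\prob^{X_T}\{D>t\}$. The connection between rates of ergodicity and return times is classical, see \cite{TT}. We need the following form of it.

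\begin{lemma}\label{return}
Assume (A1)--(A2). For every compact $\Gamma$ there is $C$ such that for $x\in\Gamma$ and $t\ge0$:
\begin{enumerate}
\item[(a)] $\prob^x\{D\circ\theta_s>t\}\le Ch(t)$ for all $s\ge0$;
\item[(b)] $\prob^x\{D\circ\theta_\tau>t\}\le C(1+\ee^x\tau)h(t)$ for every integrable stopping time $\tau$;
\item[(c)] $\prob^x\{\rho_T>t\}\le C(1+T+\ee^xN_T)h(t)$ for every strategy and every $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a(t)=\prob^\mu\{D>t\}$ and $K_B=\sup_BK$. The events $\{D>2t\}$ and $\{X_0\in B,\ D\circ\theta_t>t\}$ are disjoint subsets of $\{D\circ\theta_t>t\}$. Stationarity and (A2) give
\[
a(t)\ge a(2t)+\mu(B)\big(a(t)-K_Bh(t)\big).
\]
Therefore $a(2t)/h(2t)\le\frac12a(t)/h(t)+dK_B$. Taking suprema over bounded intervals, we get $a\le2dK_Bh$. Now (a) follows from
\[
\prob^x\{D\circ\theta_s>t\}\le\prob^x\{D\circ\theta_{s+t/2}>t/2\}\le a(t/2)+K(x)h(t/2).
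\]

For (b), put $\sigma_0=0$ and $\sigma_{j+1}=\inf\{s\ge\sigma_j+1:X_s\in B\}$. By (a), $\prob^y\{\sigma_1>t\}\le Ch(t)$ for $y\in\Gamma\cup B$. If $D\circ\theta_\tau>t$, then $\sigma_{j+1}-\sigma_j>t$ for the last $j$ with $\sigma_j\le\tau$. So the probability in (b) is at most $Ch(t)\sum_j\prob^x\{\sigma_j\le\tau\}$. It remains to note that $\sigma_j\ge j$.

For (c), put $\tau_0=0$. On $\{\tau_i\le T<\tau_{i+1}\}$, the state $X_T$ is the position of an uncontrolled process, started in $\Gamma\cup U$, at its stopping time $\eta_i=\tau_{i+1}\wedge T-\tau_i$. Apply (b) conditionally on the past up to the $i$-th impulse, and use $\sum_{\tau_i\le T}(1+\eta_i)=1+N_T+T$.
\end{proof}

\section{Optimal control when $th(t)\to0$}

In this section we assume (A1)--(A2) and $th(t)\to0$. By dominated convergence,
\[
\Delta(T):=1+\int_0^T\min\{1,Th(t)\}\,dt=o(T).
\]
Call a strategy \emph{$T$-good} if $R_T(z,V)\ge u_T-1$. Since $u_T\ge0$, such a strategy has $\ee^zN_T\le(T+1)/k$. To \emph{restart with $V'$ at time $S$} means to wait after $S$ until the process is in $B$, shift it to $z$, and then follow $V'$.

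\begin{lemma}\label{restart}
Let $x\in\Gamma$, $T\ge1$ and $S,s\le T$. Suppose that a strategy with $\ee^xN_S\le C_0T$ is restarted with $V'$ at time $S$. The expected reward collected from then until time $S+s$ is at least $R_s(z,V')-C\Delta(T)$, where $C$ depends on $\Gamma$ and $C_0$.
\end{lemma}
\begin{proof}
The restart costs at most $c_B$. A delay of length $\rho_S$ reduces the reward by at most $\rho_S\wedge s$. By Lemma \ref{return}(c), $\ee^x\{\rho_S\wedge T\}\le C\Delta(T)$.
\end{proof}

Part (c) of the next lemma is a version of the constant payoff property of \cite{SVV}. We do not assume that $u_T/T$ converges.

\begin{lemma}\label{additive}
For every compact $\Gamma$ there is a nondecreasing function $\omega(T)=o(T)$ such that for $T\ge1$ and $0\le s\le T$:
\begin{enumerate}
\item[(a)] $|u_T(x)-u_T|\le\omega(T)$ for $x\in\Gamma$;
\item[(b)] $|u_T-u_s-u_{T-s}|\le\omega(T)$;
\item[(c)] $R_s(z,V)\ge u_s-\omega(T)$ for every $T$-good $V$.
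\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\Gamma\supseteq B$. Restarting an $s$-good strategy at time $s$ with a $(T-s)$-good one gives
\begin{equation}\label{super}
u_T\ge u_s+u_{T-s}-C\Delta(T).
\end{equation}
For the uncontrolled process put $e(T)=\sup_{x\in\Gamma}\ee^x\sup_{s\le T}|\int_0^s(f(X_t)-\mu(f))dt|$. Under $\prob^\mu$ this expectation is $o(T)$ by the ergodic theorem. Applying (A2) at a large fixed time shows that $e(T)=o(T)$.

An immediate impulse gives $u_T(x)\ge u_T-c_\Gamma$ for $x\in\Gamma$, and $u_s(\xi)\le u_s+c_U$ for $\xi\in U$. Conditioning at the first impulse, we obtain
\[
u_T(x)\le e(T)+\sup_{s\le T}\{\mu(f)s+u_{T-s}\}+c_U.
\]
Doing nothing shows that $\mu(f)s\le u_s+e(T)$. Together with \eqref{super}, this proves (a).

Let $V$ be $T$-good. After time $s$ the controlled process is in $B$ within time $\rho_s$, since an earlier impulse would place it in $U\subseteq B$. Hence, by (a) and Lemma \ref{return}(c),
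\[
u_T-1\le R_s(z,V)+\ee^z\{\rho_s\wedge T\}+\sup_{y\in B}u_{T-s}(y)\le R_s(z,V)+u_{T-s}+o(T),
\]
uniformly in $s$ and $V$. With \eqref{super} and $R_s(z,V)\le u_s$, this gives (b) and (c).
\end{proof}

\begin{theorem}\label{slow}
Assume (A1)--(A2) and $th(t)\to0$. There is a strategy $V^*$ such that, uniformly in $x$ from compact sets,
\[
R_T(x,V^*)=u_T(x)+o(T)=u_T+o(T),\qquad \alpha v_\alpha(x)=\alpha u_{1/\alpha}+o(1).
\]
In particular $V^*$ is optimal for $J$, the function $\bar\lambda$ is constant, and
\[
\bar\lambda=\liminf_{T\to\infty}u_T(x)/T=\liminf_{\alpha\to0}\alpha v_\alpha(x).
\]
\end{theorem}
\begin{proof}
We use the familiar device of doubling the horizon. The strategy $V^*$ does nothing before time $1$, and at each time $2^n$, $n\ge0$, it restarts with a $2^n$-good strategy. Then $\ee^xN_T\le C(1+T)$, so $V^*$ is admissible. Let $T=2^m+s$ with $0\le s<2^m$. Lemmas \ref{restart} and \ref{additive}(c) give
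\[
R_T(x,V^*)\ge\sum_{n<m}u_{2^n}+u_s-C\sum_{n\le m}\big(\Delta(2^n)+\omega(2^n)\big).
\]
Repeated use of Lemma \ref{additive}(b) gives
\[
u_T\le u_1+\sum_{n<m}u_{2^n}+u_s+\sum_{n\le m+1}\omega(2^n).
\]
The error sums are $o(T)$. With Lemma \ref{additive}(a), this proves the first assertion.

Lemma \ref{additive}(b) implies $u_{aT}=au_T+o(T)$ for rational $a>0$. This extends to all $a>0$ because $T\mapsto u_T$ is Lipschitz. By dominated convergence,
\[
\int_0^\infty e^{-a}\alpha u_{a/\alpha}\,da=\alpha u_{1/\alpha}+o(1).
\]
Apply \eqref{abel} to an arbitrary strategy for the upper bound on $\alpha v_\alpha(x)$, and to $V^*$ for the lower bound.
\end{proof}

\section{Optimal control when $h$ is integrable}

We now assume (A1)--(A2) and $\int_0^\infty h(t)dt<\infty$, and write $\bar h(L)=\int_L^\infty h(t)dt$. Since $h$ is monotone, $th(t)\to0$ and Theorem \ref{slow} applies.

\begin{lemma}\label{limit}
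The limit $\lambda=\lim_{T\to\infty}u_T/T$ exists, and $\mu(f)\le\lambda=\bar\lambda\le\hat\lambda(x)$ for all $x$.
\end{lemma}
\begin{proof}
Shift the process to $z$ and repeat the following cycle: use a $T$-good strategy until time $T$, wait until the process is in $B$, and shift it to $z$. The mean reward of a cycle is at least $u_T-1-c_B$. Its mean length is $T+\ee^z\rho_T$, and by Lemma \ref{return}(c) and dominated convergence,
\[
\frac{\ee^z\rho_T}{T}\le C\int_0^\infty\min\{1/T,h(t)\}\,dt\to0.
\]
A cycle contains at least one impulse, and the mean number of impulses in it is finite. By the renewal reward theorem, both $J$ and $\hat J$ equal the mean reward of a cycle divided by its mean length. (For $\hat J$, use the number of impulses as the clock.) Thus $\bar\lambda$ and $\hat\lambda(x)$ are at least $\limsup u_T/T$, while $\bar\lambda=\liminf u_T/T$. Doing nothing gives $\bar\lambda\ge\mu(f)$.
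\end{proof}

\begin{lemma}\label{sublinear}
For every compact $\Gamma$ and $\ve>0$ there is $C_\ve$ such that, for $x\in\Gamma$ and integrable $\tau$,
\[
\ee^x\{D\circ\theta_\tau\}\le C_\ve+\ve\,\ee^x\tau,\qquad
\ee^x\int_0^\tau(f(X_s)-\mu(f))ds\le C_\ve+\ve\,\ee^x\tau.
\]
\end{lemma}
\begin{proof}
Lemma \ref{return}(b) gives $\ee^x\{D\circ\theta_\tau\}\le L+C(1+\ee^x\tau)\bar h(L)$ for every $L$, which proves the first bound. As in \cite{PS}, let $q_\alpha(x)=\ee^x\int_0^\infty e^{-\alpha s}(f(X_s)-\mu(f))ds$, so that $|q_\alpha|\le\bar h(0)K$. The stopping time $\tau'=\tau+D\circ\theta_\tau$ is integrable and $X_{\tau'}\in B$. Hence
\[
\ee^x\int_0^{\tau'}e^{-\alpha s}(f(X_s)-\mu(f))ds=q_\alpha(x)-\ee^x\{e^{-\alpha\tau'}q_\alpha(X_{\tau'})\}\le C.
\]
Let $\alpha\to0$ and use the first bound to replace $\tau'$ by $\tau$.
\end{proof}

Let $\underline c(x)=\min_{\xi\in U}c(x,\xi)$, and let $\mathcal G$ be the set of continuous functions $g$ with $\underline c\le g\le0$. Continuous functions carry the topology of locally uniform convergence. For $\beta\in(\mu(f),2]$ put
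\[
I_x(\tau)=\ee^x\Big\{\int_0^\tau(f(X_s)-\beta)ds+g(X_\tau)\Big\},\qquad \es_\beta g(x)=\sup_{\tau:\ \ee^x\tau<\infty}I_x(\tau).
\]
Applying Lemma \ref{sublinear} from time $D$ onwards shows that, for all $y\in E$ and integrable $\tau$,
\begin{equation}\label{global}
\ee^y\int_0^\tau(f(X_s)-\beta)ds\le\ee^yD+C,
\end{equation}
where $C$ is uniform in $\beta$ bounded away from $\mu(f)$.

In the next lemma $g(X_t)$ need not be integrable. The last step of the proof follows that of \cite[Theorem 4.8]{PSstop}.

\begin{lemma}\label{stopping}
The function $w=\es_\beta g$ is continuous and depends continuously on $(\beta,g)\in(\mu(f),2]\times\mathcal G$. The stopping time $\tau^*=\inf\{t\ge0:w(X_t)=g(X_t)\}$ is optimal, and $\ee^x\tau^*$ is bounded on compact sets.
\end{lemma}
\begin{proof}
The constants below are uniform in $x\in\Gamma$, $g\in\mathcal G$ and $\beta\in[\beta_0,2]$, where $\beta_0>\mu(f)$. By Lemma \ref{sublinear}, the integral term in $I_x(\tau)$ is at most $C-\frac12(\beta_0-\mu(f))\ee^x\tau$. So for any nonpositive terminal reward, an integrable stopping time with payoff at least $\underline c(x)-1$ satisfies $\ee^x\tau\le C$.

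\emph{Continuity.} Let $w_L$ be the value of the problem with terminal reward $g\vee(-L)$ and horizon $T=L^2$. By (F1) and (F2), $w_L$ is continuous and depends continuously on $(\beta,g)$. It suffices to show that $w_L\to w$ uniformly in $x,g,\beta$ as above.

Let $\tau_L$ be optimal for $w_L$. On the event $\{g(X_{\tau_L})<-L\}$, prolong it until the next visit to $B$, and call the result $\tau_L'$. On that event the terminal reward $-L$ is replaced by at least $-2D\circ\theta_{\tau_L}-c_B$. For $L>c_B$, Lemma \ref{return}(b) gives
\[
w(x)\ge I_x(\tau_L')\ge w_L(x)-\ee^x(2D\circ\theta_{\tau_L}+c_B-L)^+\ge w_L(x)-C\bar h\big((L-c_B)/2\big).
\]
Conversely, let $\tau$ be nearly optimal for $w(x)$, so that $\prob^x\{\tau>T\}\le C/T$. Use $\tau\wedge T$ in the problem for $w_L$. By \eqref{global} and Lemma \ref{return}(a),
\[
I_x(\tau)-w_L(x)\le\ee^x\{1_{\tau>T}(D\circ\theta_T+C+L)\}\le C(2L+C)/L^2+C\bar h(L).
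\]
This proves the convergence. It also shows that $I_y(\tau'_L)\to w(y)$ for every $y$.

\emph{An inequality.} Let $\sigma$ be integrable. After time $\sigma$, use whichever of $D$ and $\tau_L'$ has the larger payoff at $X_\sigma$. The resulting stopping time is integrable by Lemma \ref{sublinear}. Since $I_y(D)\ge-2\ee^yD-c_B$, Fatou's lemma applies as $L\to\infty$ and yields
\begin{equation}\label{excessive}
w(x)\ge\ee^x\Big\{\int_0^\sigma(f(X_s)-\beta)ds+w(X_\sigma)\Big\}.
\end{equation}

\emph{Optimality.} Choose $\eta_n$ with $I_x(\eta_n)\ge w(x)-n^{-2}$, and let $\sigma_n=\inf\{t\ge0:(w-g)(X_t)\le1/n\}$. By \eqref{excessive}, $\ee^x(w-g)(X_{\eta_n})\le n^{-2}$. Hence $\prob^x\{\eta_n<\sigma_m\}\le1/n$ for $m\le n$. Since $\ee^x\eta_n\le C$, it follows that $\ee^x\sigma_m\le C$ for all $m$. By quasi-left-continuity, $\sigma_m\uparrow\tau^*$ and $X_{\sigma_m}\to X_{\tau^*}$ a.s., and so $\ee^x\tau^*\le C$.

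On $\{\sigma_n<\eta_n\}$, continuing after $\sigma_n$ is worth at most $w(X_{\sigma_n})\le g(X_{\sigma_n})+1/n$. Thus $I_x(\eta_n\wedge\sigma_n)\ge I_x(\eta_n)-1/n$. The random payoffs of $\eta_n\wedge\sigma_n$ are bounded above by $\tau^*$ and converge in probability to the payoff of $\tau^*$. Fatou's lemma gives $I_x(\tau^*)\ge w(x)$.
\end{proof}

For $\varphi\in C(U)$ we have $M\varphi-\max\varphi\in\mathcal G$. Both $M$ and $\es_\beta$ commute with the addition of constants, so Lemma \ref{stopping} applies to $g=M\varphi$.

\begin{lemma}\label{verification}
Let $\beta\in(\mu(f),2]$, $\varphi\in C(U)$ and $w=\es_\beta M\varphi$.
\begin{enumerate}
\item[(a)] If $w\le\varphi$ on $U$, then $\hat\lambda(x)\le\beta$ for all $x$.
\item[(b)] Let $V$ be the stationary strategy which intervenes on $\{w=M\varphi\}$ and shifts to a Borel maximiser in $M\varphi$. If $w\ge\varphi$ on $U$, then $V$ is admissible and integrable, and $J(x,V)\ge\beta$, $\hat J(x,V)\ge\beta$ for all $x$.
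\end{enumerate}
\end{lemma}
\begin{proof}
Put $\tau_0=0$, $\xi_0=x$ and $Y_i=\int_{\tau_i}^{\tau_{i+1}}(f(X_s)-\beta)ds+c(X_{\tau_{i+1}-},\xi_{i+1})$. For an integrable strategy, the conditional expectation of $Y_i+\varphi(\xi_{i+1})$, given the past up to the $i$-th impulse, is at most $w(\xi_i)$. In case (a), summation gives $\ee^x\sum_{i<n}Y_i\le w(x)+\|\varphi\|$. Since $\ee^x\tau_n\to\infty$, (a) follows.

For $V$, Lemma \ref{stopping} shows that each $\tau_n$ is integrable and that the conditional expectation equals $w(\xi_i)$. Therefore, in case (b),
\begin{equation}\label{wald}
\ee^x\sum_{i<\nu}Y_i\ge w(x)-\|\varphi\|
\end{equation}
holds both for $\nu=n$ and for $\nu=n\wedge\min\{i:\tau_i>T\}$. Take the latter $\nu$ and let $N=N_T\wedge n$. Apply \eqref{global} at time $T$, and then Lemma \ref{return}(c) to $V$ cut off after $n$ impulses. For every $\ve>0$ this gives
\[
\ee^x\Big\{1_{\tau_n>T}\int_T^{\tau_\nu}(f(X_s)-\beta)ds\Big\}\le\ee^x\rho_T+C\le C_\ve+\ve(T+\ee^xN).
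\]
Costs are negative, so \eqref{wald} implies
\begin{equation}\label{lower}
\ee^x\Big\{\int_0^{T\wedge\tau_n}(f(X_s)-\beta)ds+\sum_{i\le N}c(X_{\tau_i-},\xi_i)\Big\}\ge-C_\ve-\ve(T+\ee^xN).
\end{equation}
The left-hand side is at most $T-k\,\ee^xN$. Taking $\ve=k/2$ gives $\ee^xN_T\le C(1+T)$, so $V$ is admissible. Letting $n\to\infty$, $T\to\infty$ and $\ve\to0$ in \eqref{lower} gives $J(x,V)\ge\beta$. Finally, \eqref{wald} with $\nu=n$ gives $\hat J(x,V)\ge\beta$.
\end{proof}

\begin{theorem}\label{fast}
Assume (A1)--(A2) with integrable $h$. There is a constant $\lambda\ge\mu(f)$ such that $\bar\lambda=\hat\lambda=\lambda$, and $\alpha v_\alpha\to\lambda$ and $u_T(\cdot)/T\to\lambda$ uniformly on compact sets. If $\lambda=\mu(f)$, doing nothing is optimal for $J$. If $\lambda>\mu(f)$, then \eqref{bellman} has a continuous solution $w$, and the stationary strategy it defines is optimal for both $J$ and $\hat J$.
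\end{theorem}
\begin{proof}
By Theorem \ref{slow} and Lemma \ref{limit}, it remains to prove that $\hat\lambda\le\lambda$ and to treat the case $\lambda>\mu(f)$.

Fix $\beta\in(\mu(f),2]$. The functions $M(\varphi-\max\varphi)$, $\varphi\in C(U)$, are locally equicontinuous, so they form a relatively compact subset of $\mathcal G$. By Lemma \ref{stopping}, the map $\varphi\mapsto\es_\beta M(\varphi-\max\varphi)|_U$ is continuous on $C(U)$ and has relatively compact range. Schauder's theorem gives $\varphi\in C(U)$ and a constant $\chi$ with
\[
\es_\beta M\varphi=\varphi+\chi\quad\text{on }U.
\]
If $\beta>\lambda$, then $\chi<0$, for otherwise Lemma \ref{verification}(b) would give $\bar\lambda\ge\beta$. By Lemma \ref{verification}(a), $\hat\lambda\le\beta$. Letting $\beta\downarrow\lambda$, we get $\hat\lambda=\lambda$.

Suppose that $\lambda>\mu(f)$ and take $\beta=\lambda$. If $\chi>0$, then by continuity $\es_{\beta'}M\varphi\ge\varphi$ on $U$ for some $\beta'>\lambda$, which contradicts $\bar\lambda=\lambda$. If $\chi<0$, then $\es_{\beta'}M\varphi\le\varphi$ on $U$ for some $\beta'\in(\mu(f),\lambda)$, which contradicts $\hat\lambda=\lambda$. So $\chi=0$. The function $w=\es_\lambda M\varphi$ satisfies $Mw=M\varphi$ and solves \eqref{bellman}. Lemma \ref{verification}(b) gives optimality.
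\end{proof}

\section{Limits to the relaxation of the assumption on $h$}

We now show that the conditions on $h$ in Theorems \ref{slow} and \ref{fast} are exact.

\begin{theorem}\label{main1}
For a rate $h$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\int_0^\infty h(t)dt<\infty$.
\item[(ii)] In every model of rate $h$, $\alpha v_\alpha(x)$ converges as $\alpha\to0$ for every $x$.
\item[(iii)] In every model of rate $h$, $\hat\lambda=\bar\lambda$.
\item[(iv)] In every model of rate $h$, for every $x$ some stationary strategy is optimal for $J$.
\item[(v)] In every model of rate $h$ with $\limsup_{\alpha\to0}\alpha v_\alpha(z)>\mu(f)$, equation \eqref{bellman} has a solution $(w,\lambda)$ with $w$ continuous.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{main2}
For a rate $h$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] $th(t)\to0$ as $t\to\infty$.
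\item[(ii)] In every model of rate $h$, $\bar\lambda(x)=\liminf_{\alpha\to0}\alpha v_\alpha(x)$ for every $x$.
\item[(iii)] In every model of rate $h$, for every $x$ there is a strategy with $R_T(x,V)=u_T(x)+o(T)$.
\end{enumerate}
\end{theorem}

The proofs use three examples from one family of continuous-time Markov chains. Let
\[
o=1,\qquad x_n=\frac1{n+1}\quad(n\ge1),\qquad x_\infty=0,
\]
and let $U$ consist of these points. We call $x_1,x_2,\dots,x_\infty$ \emph{hubs}, and we take $z=o$. One or two \emph{blocks} are attached to each hub $x_n$ with $n<\infty$. A block $b$ is a finite sequence $y_0,y_1,\dots$ of further states, called \emph{traps}. The chain jumps
\begin{itemize}
\item from every hub to $o$ at rate $1$;
\item from a hub to the first trap of an attached block $b$ at an \emph{entry rate} $p(b)>0$;
\item from a trap either to the next trap of its block, which has positive probability if there is one, or to $o$;
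\item from $o$ to $x_n$ at rate $\pi_n>0$, where $\pi_\infty=1/4$.
\end{itemize}
Let $D_o$ be the hitting time of $o$, and put $\kappa(x)=\sup_t\prob^x\{D_o>t\}/h(t)$. For a trap $y$ let $\ell(y)=\ee^yD_o$, and let $\ell(b)$ be the maximum of $\ell$ on $b$. The \emph{weight} of $b$ is $W(b)=p(b)\ell(y_0)$.

We place the traps at distinct integers $y\ge2+\ell(y)$, so that $E$ is a closed subset of the line. We always take $f=0$ on $U$, which makes $f$ continuous. The cost is either $c\equiv-1$ or the \emph{distance cost}
\[
c(x,\xi)=-\max\{1,|x-\xi|\}.
\]
Both satisfy the triangle inequality assumed in \cite{PS}. With the distance cost, an impulse within $U$ costs $1$ and an impulse from a trap $y$ costs at least $\ell(y)$.

\begin{lemma}\label{chain}
Suppose that:
\begin{enumerate}
\item[(a)] the total entry rate from $x_n$ is at most $1$ and tends to $0$ as $n\to\infty$;
\item[(b)] the least mean holding time of a trap attached to $x_n$ is at least $1$ and tends to $\infty$;
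\item[(c)] $p(b)\,\prob^{y_0}\{D_o>t\}\le Ch(t)$ for all blocks $b$ and all $t$.
\end{enumerate}
If the numbers $\pi_n$, $n<\infty$, are small enough, then the chain is irreducible and satisfies (A1)--(A2) with $K=C(1+\kappa)$. Moreover, $\sum_n\pi_n\le1/2$ and $\mu(o)\ge2/3$, and for each fixed $x$ the distance $\|P_t(x,\cdot)-\mu\|_{TV}$ decays faster than any power of $t$.
\end{lemma}
\begin{proof}
Irreducibility is clear. The generator is bounded and maps $\mathcal C_0$ into itself: (a) gives continuity at $x_\infty$, and (b) gives decay at infinity. This proves (A1).

Until it reaches $o$, the chain moves in a finite set, so $D_o$ has an exponential tail. By \eqref{doubling}, $\kappa$ is finite. By (c), $\prob^{x_n}\{D_o>t\}\le e^{-t/2}+Ch(t/2)$, so $\kappa$ is bounded on $U$. A compact set contains finitely many traps, hence $\kappa$ is locally bounded.

Require $\pi_n\ee^{x_n}(1+D_o)^n\le2^{-n-2}$ for $n<\infty$. For $y\ne o$ put
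\[
G(s,y)=\sum_n\pi_n\prob^{x_n}\{X_s=y,\ D_o>s\},\qquad G(s)=\sum_{y\ne o}G(s,y).
\]
Then $\int_0^\infty G(s)ds\le1/2$ and $G$ has finite moments of all orders. The chain is positive recurrent, and
\[
P_t(o,y)=\int_0^tP_{t-s}(o,o)G(s,y)ds,\qquad \mu(y)=\mu(o)\int_0^\infty G(s,y)ds.
\]
In particular $\mu(o)\ge2/3$. The function $e(t)=\sum_{y\ne o}|P_t(o,y)-\mu(y)|$ dominates $|P_t(o,o)-\mu(o)|$. Therefore
\[
e(t)\le\int_0^te(t-s)G(s)ds+\int_t^\infty G(s)ds.
\]
Given $j$, choose $a$ so large that $\int_0^\infty(1+s/a)^jG(s)ds\le3/4$. Multiply the inequality by the submultiplicative function $(1+t/a)^j$ and take suprema over bounded intervals. This gives $e(t)\le3(1+t/a)^{-j}$. Finally,
\[
\|P_t(x,\cdot)-\mu\|_{TV}\le2\prob^x\{D_o>t/2\}+2e(t/2).
\]
Together with \eqref{doubling}, this yields the remaining claims.
\end{proof}

From now on the $\pi_n$ are chosen as in Lemma \ref{chain}. Non-integrability of $h$ enters only through the next lemma. It gives blocks that are entered very rarely and yet have a prescribed weight.

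\begin{lemma}\label{block}
Let $\int_0^\infty h(t)dt=\infty$. For all $W>0$ and $L\ge1$ there is a block $b$ of weight $W$, with mean holding times $L$ and $p(b)\le W/L$, such that for all $t$
\[
p(b)\,\prob^{y_0}\{D_o>t\}\le Ch(t)/L,\qquad p(b)\,\ee^{y_0}\{\kappa(X_t)1_{D_o>t}\}\le C/L.
\]
The constant $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Choose $m$ so large that $\delta:=W/\sum_{i=1}^mLh(iL)\le1/L$. Put $g_i=\delta h((i+1)L)$ for $0\le i<m$, and $g_i=0$ for $i\ge m$. The block has traps $y_0,\dots,y_{m-1}$ and entry rate $g_0$. The chain leaves $y_i$ at rate $1/L$ and moves to $y_{i+1}$ with probability $g_{i+1}/g_i$. The weight is $L\sum_ig_i=W$, and $g_0\le W/L$.

Let $\Pi$ be a Poisson variable with mean $t/L$. Since $\prob\{\Pi\le t/(2L)\}\le e^{-t/(8L)}$, inequality \eqref{doubling} gives
\[
g_i\prob^{y_i}\{D_o>t\}=\ee g_{i+\Pi}\le\delta\big(h(t/2)+h(L)e^{-t/(8L)}\big)\le C\delta h(t).
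\]
For $i=0$ this is the first bound. It also shows that $g_i\kappa(y_i)\le C\delta$. The second bound now follows from $g_0\prob^{y_0}\{X_t=y_i,\ D_o>t\}=g_i\prob\{\Pi=i\}$.
\end{proof}

All strategies below start at $o$. Given an integrable stopping time $\sigma$, let $H_n$ and $F(b)$ be the expected times spent before $\sigma$ at $x_n$ and in $b$. A strategy is \emph{recycling} if it shifts the process to a hub whenever it is at $o$, and does nothing else. Let $V_n$ be the recycling strategy that always uses $x_n$.

\begin{lemma}\label{account}
\begin{enumerate}
\item[(a)] Let $b$ be attached to $x_n$. For any strategy, the expected number of entries to $b$ up to $\sigma$ is $p(b)H_n$, and
\[
W(b)H_n=F(b)+\ee^o\sum_{\tau_i\le\sigma}(\ell1_b)(X_{\tau_i-})+\ee^o(\ell1_b)(X_\sigma).
\]
In particular $F(b)\le W(b)H_n$. With the distance cost, the middle term is at most the expected amount paid for impulses from $b$.
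\item[(b)] Suppose that each hub used up to time $T$ by a recycling strategy $V$ has a block of weight $W$ with $\ell(b)\le A$. Let $r\in[0,1]$, and let $Z$ be the expected time up to $T$ spent in traps where $f<r$. Then
\[
R_T(o,V)\ge rT-Z-1-3(T+A)/W.
\]
\item[(c)] For every stationary strategy and $\ve>0$ there is $m$ such that, for $\sigma=T$ and all $T$, $\sum_{n>m}H_n\le\ve(1+T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Entries occur at rate $p(b)$ while the process is at $x_n$. The generator maps the bounded function $\ell1_b$ to $W(b)1_{\{x_n\}}-1_b$, and $\ell1_b$ vanishes on $U$. The identity is Dynkin's formula.

(b) Let $H=\sum_nH_n$, with $\sigma=T$. Summing the identity in (a) over the given blocks yields $WH\le T+A$. Hubs are left at rate at most $2$, so $\ee^oN_T\le1+2H$. No time is spent at $o$. Hence $R_T\ge r(T-H-Z)-1-2H$.

(c) A stationary strategy regenerates whenever the chain jumps to $o$ of its own accord. Such jumps occur at rate at most $1$, so the expected number of cycles begun by time $T$ is at most $1+T$. Thus $H_n\le(1+T)\nu_n$, where $\nu_n$ is the expected time at $x_n$ in one cycle. At a hub the cycle ends at rate $1$, so $\sum_n\nu_n\le1$.
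\end{proof}

Our first example shows that the integrability of $h$ in \cite[Theorem 3.12]{PS} cannot be weakened, even if all other hypotheses are kept. For a constant cost these hypotheses hold as soon as:
\begin{itemize}
\item the variables $K(X_T)$ are uniformly integrable over $T\ge0$ and initial points from a compact set;
\item the mean hitting time of $U$ is locally bounded;
\item the potentials $q_\alpha$, $0\le\alpha\le1$, are bounded from below uniformly in $\alpha$;
\item $\limsup_{\alpha\to0}\alpha v_\alpha(z)>\mu(f)$.
\end{itemize}

\begin{prop}\label{ex1}
Let $h$ be a non-integrable rate. There is a model of rate $h$ with $c\equiv-1$ which satisfies these four conditions, in which \eqref{bellman} has no continuous solution for any $\lambda$, and in which no stationary strategy is optimal for $J$ from $o$.
\end{prop}
\begin{proof}
Attach to $x_n$ one block $b_n$ from Lemma \ref{block}, with $W=3$ and $L=n+2$. Let $p_n$ be its entry rate and $y^n$ its first trap. Set $f=r_n:=n/(n+1)$ on $b_n$.

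\emph{Strategies.} By the renewal reward theorem, $J(o,V_n)=(3r_n-1-p_n)/4\to1/2$. Take any strategy and $\sigma=T$. Let $H$, $F$ and $O$ be the expected times spent at hubs, in traps and at $o$. The expected number of departures from hubs is at least $H$. Each is preceded by an impulse or by a jump from $o$, so $\ee^oN_T\ge H-O/2$. Also $F\le3H$, that is, $F-H\le(F+H)/2$. Therefore
\[
R_T\le T/2-\sum_n(1-r_n)F(b_n).
\]
Thus $\bar\lambda(o)=1/2$. For a stationary strategy, Lemma \ref{account}(a),(c) gives $m$ with $\sum_{n>m}F(b_n)\le(1+T)/4$. Since $F\ge R_T$, we obtain
\[
R_T\le T/2-(1-r_m)\big(R_T-(1+T)/4\big),
\]
which forces $J<1/2$.

\emph{The Bellman equation.} Let $w$ be a continuous solution, normalised by $\max_Uw=1$. Then $Mw=0$ and $w(x)=\sup_\tau\ee^x\int_0^\tau(f(X_s)-\lambda)ds$. We must have $\lambda<1$, as otherwise $w=0$. Conditioning on the first jump gives
\[
w(x_\infty)=(w(o)-\lambda)^+,\qquad w(x_n)=\frac{(w(o)-\lambda+p_nw(y^n))^+}{1+p_n}.
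\]
Conditioning at time $D_o$ gives $3(r_n-\lambda)\le p_nw(y^n)\le3(1-\lambda)+p_nw(o)$. Hence $w(x_n)\to(w(o)-\lambda+3(1-\lambda))^+$. Continuity at $x_\infty$ requires $w(o)-\lambda+3(1-\lambda)\le0$. But then $w(o)<1$, $w(x_\infty)=0$ and $w(x_n)\le p_nw(o)/(1+p_n)<1$. This contradicts $\max_Uw=1$.

\emph{The four conditions.} The second is clear. The fourth follows from \eqref{abel}, because $\mu(f)\le1/3<\bar\lambda(o)$. For the third, note that $f>\mu(f)$ on traps and that the mean time spent at a hub before $D_o$ is at most $1$. So
\[
q_\alpha(x)\ge-1-|q_\alpha(o)|\ge-1-\int_0^\infty\|P_t(o,\cdot)-\mu\|_{TV}\,dt>-\infty.
\]
For the first, put $\psi_n(s)=p_n\ee^{y^n}\{\kappa(X_s)1_{D_o>s}\}$. This function is integrable, and $\psi_n\le C/n$ by Lemma \ref{block}. Decrease $\pi_n$, if necessary, so that $\sum_n\pi_n\int_0^\infty\psi_n<\infty$. The hub $x_n$ is entered at rate at most $\pi_n$ and left at rate at least $1$, so $P_s(x,x_n)\le1_{x=x_n}e^{-s}+\pi_n$. For $x\notin b_n$, decomposition at the last entry to $b_n$ gives
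\[
\ee^x(\kappa1_{b_n})(X_T)=\int_0^TP_{T-s}(x,x_n)\psi_n(s)ds\le1_{x=x_n}\frac Cn+\pi_n\int_0^\infty\psi_n(s)ds.
\]
The sum over $n>m$ tends to $0$ as $m\to\infty$, uniformly in $T$ and in $x$ from compact sets. Since $\kappa$ is bounded outside $\bigcup_{n>m}b_n$, uniform integrability follows.
\end{proof}

In the second example each hub is profitable over a long range of horizons and unprofitable beyond it. The controller can prosper by changing hubs in time.

\begin{prop}\label{ex2}
Let $h$ be a non-integrable rate, $r\in[0,1]$ and $\ve\in(0,1)$. There is a model of rate $h$ with the distance cost and $0\le f\le1$ in which $\hat\lambda(o)\le\ve$, every stationary strategy has $J(o,V)\le\ve$, and
\[
r-\ve\le\bar\lambda(o)\le\liminf_{\alpha\to0}\alpha v_\alpha(o)\le r+\ve,\qquad\limsup_{\alpha\to0}\alpha v_\alpha(o)\ge1-\ve.
\]
\end{prop}
\begin{proof}
Let $W=3/\ve$. Put $r_n=1$ if $3$ divides $n$, and $r_n=r$ otherwise. Attach to $x_n$ a block $a_n$ of weight $W$ on which $f=r_n$, and a block $b_n$ of weight $W^2$ on which $f=0$. Take them from Lemma \ref{block} with $L$ large enough for Lemma \ref{chain} to apply. We also choose times $t_n$, with $t_0=1$ and $t_n\ge2t_{n-1}$, such that
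\begin{equation}\label{scales}
p(a_n)t_{n-1}\le2^{-n},\quad \ell(a_n)\le2^{-n}t_n,\quad p(b_n)t_{n+1}\le2^{-n},\quad \ell(b_n)\le2^{-n}t_{n+2}.
\end{equation}
This is possible if the choices are made in the order $a_1,t_1,a_2,t_2,b_1,a_3,t_3,b_2,\dots$.

\emph{Upper bounds.} Consider a strategy whose expected reward up to $\sigma$ is nonnegative. The expected time spent where $f=0$ and the expected amount paid for impulses then add up to at most $\ee^o\sigma$. Lemma \ref{account}(a), applied to $a_j$ and to $b_j$, gives for every $m$
\begin{equation}\label{old}
\sum_{j\le m}F(a_j)\le W\sum_{j\le m}H_j\le\frac1W\Big(\ee^o\sigma+\sum_{j\le m}\ee^o(\ell1_{b_j})(X_\sigma)\Big).
\end{equation}
For $\sigma=\tau_n$ the last sum vanishes, since $X_{\tau_n}\in U$. Only the costs of impulses from blocks are used in \eqref{old}, so further impulses at the same instant play no role. Letting $m\to\infty$ gives $\hat\lambda(o)\le1/W$.

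For $\sigma=T$ the last sum is at most $\max_{j\le m}\ell(b_j)$. If the strategy is stationary, Lemma \ref{account}(a),(c) makes $\sum_{j>m}F(a_j)/(1+T)$ arbitrarily small. Hence $J\le1/W$.

Now let $T=st_n$, with $s>0$ fixed and $n\to\infty$. By \eqref{old} and \eqref{scales}, the blocks $a_j$ with $j\le n-2$ contribute at most $T/W+o(T)$ to the reward. The probability of entering some $a_j$ with $j>n$ by time $T$ is at most $s2^{-n}$. Therefore
\[
u_T(o)\le\big(\max\{r_{n-1},r_n\}+1/W+o(1)\big)T.
\]
Take $\alpha=1/t_n$ with $n\equiv2\pmod3$. By \eqref{abel} and dominated convergence, $\liminf\alpha v_\alpha(o)\le r+1/W$.

\emph{Lower bounds.} For $T=st_n$, the strategy $V_n$ enters $b_n$ by time $T$ with probability at most $s2^{-n}$. Lemma \ref{account}(b) gives $R_T(o,V_n)\ge(r_n-3/W-o(1))T$. Also $R_T(o,V_n)\ge-1-2T$ for all $T$. Take $\alpha=1/t_n$ with $n$ divisible by $3$. By \eqref{abel} and Fatou's lemma, $\limsup\alpha v_\alpha(o)\ge1-3/W$.

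Finally, consider the recycling strategy which uses $x_1$ before time $t_1$ and $x_n$ during $[t_n,t_{n+1})$. The expected total time at $x_n$ is at most $t_{n+1}+1$. By \eqref{scales}, the expected total number of entries to the blocks $b_n$ is finite. So the total time spent in them is a.s. finite, and $Z=o(T)$ in Lemma \ref{account}(b). For $T\in[t_n,t_{n+1})$ we may take $A=2^{-n}T$ in that lemma. This gives $\bar\lambda(o)\ge r-3/W$.
\end{proof}

In the last example, a high reward at one horizon can be bought only at the price of a low reward at a later one.

\begin{prop}\label{ex3}
Let $h$ be a rate with $\limsup_{t\to\infty}th(t)>0$, and let $\ve\in(0,1)$. There is a model of rate $h$ with the distance cost and $0\le f\le1$ in which
\[
\bar\lambda(o)\le\tfrac12+\ve,\qquad\liminf_{\alpha\to0}\alpha v_\alpha(o)\ge1-\ve,\qquad\liminf_{T\to\infty}u_T(o)/T\ge1-\ve.
\]
\end{prop}
\begin{proof}
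Let $W=8/\ve$. Choose an increasing sequence $T_n\ge2W^4$ with $\inf_nT_nh(T_n)>0$ and $T_{n+1}/T_n\to\infty$. Write $S=T_{n+1}$, and attach two blocks to $x_n$.
\begin{itemize}
\item The block $a_n$ is a single trap with entry rate $W/T_n$, mean holding time $T_n$ and $f=1$. Its weight is $W$.
\item The block $b_n$ has entry rate $W^4/S$ and two traps, which the chain always visits in turn. The first has mean holding time $WS$ and $f=1$. The second has mean holding time $W^3S$ and $f=0$. The weight is $W^5+W^7$.
\end{itemize}
Conditions (a) and (b) of Lemma \ref{chain} are clear. Condition (c) follows from $1/T_n\le Ch(T_n)$ and \eqref{doubling}.

\emph{Lower bounds.} Under $V_n$, the second trap of $b_n$ is reached by time $T$ with probability at most $T/(WS)$. By Lemma \ref{account}(b), for all $T$,
\[
R_T(o,V_n)\ge T-\frac{T^2}{WS}-1-\frac{3(T+T_n)}W.
\]
For $T\in[T_n,S]$ this gives $u_T(o)\ge(1-7/W)T-1$. For $1/\alpha\in[T_n,S]$, it gives $\alpha v_\alpha(o)\ge1-8/W-\alpha$ by \eqref{abel}. These intervals cover a half-line.

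\emph{Upper bound.} Fix a strategy $V$ with $J(o,V)>0$, and let $n\to\infty$. We compare the horizons $T'=S/W^2$ and $T''=W^2S$. Let $\eta$ be the time of first entry to $b_n$, and put $P=\prob^o\{\eta\le T'\}$. For large $n$ we have $R_{T'}\ge0$. We split the reward up to $T'$ into three parts.

For $j<n$, the expected time in the first trap of $b_j$ is at most $W^5H_j$. Lemma \ref{account}(a) and $R_{T'}\ge0$ then give
\[
W^7\sum_{j<n}H_j\le T'+(W+W^3)T_n=T'+o(T').
\]
So the blocks of these hubs contribute at most $(W+W^5)\sum_{j<n}H_j\le T'/W+o(T')$.

For $j>n$, the total entry rate from $x_j$ is at most $(W+o(1))/S$. The blocks of these hubs are therefore entered by time $T'$ with probability at most $1/W+o(1)$. They contribute at most $T'/W+o(T')$.

For $j=n$, the expected time at $x_n$ before $\eta\wedge T'$ is at most $1/p(b_n)=S/W^4$. Hence the expected time in $a_n$ before $\eta\wedge T'$ is at most $S/W^3=T'/W$. The expected reward after $\eta$ is at most $PT'$. Altogether,
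\begin{equation}\label{early}
R_{T'}/T'\le P+3/W+o(1).
\end{equation}

On $\{\eta\le T'\}$, let $\zeta_1$ and $\zeta_2$ be the holding times that the chain would have in the two traps of $b_n$ if left alone. An impulse during this passage costs at least $W^3S\ge T''$. If there is no such impulse up to time $T''$, the process spends at least $\min\{\zeta_2,T''\}-T'-\zeta_1$ units of time before $T''$ in the trap where $f=0$. Now $\prob\{\zeta_2>T''\}\ge1-1/W$, $\ee\zeta_1=T''/W$ and $T'\le T''/W$. Hence $T''-R_{T''}\ge P(1-3/W)T''$, and so
\begin{equation}\label{late}
R_{T''}/T''\le1-P+3/W.
\end{equation}
Adding \eqref{early} and \eqref{late} gives $2J(o,V)\le1+6/W$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
In Theorem \ref{main1}, (i) implies the other statements by Theorem \ref{fast}. If (i) fails, Proposition \ref{ex1} refutes (iv) and (v), and Proposition \ref{ex2} with $r=1/2$ and $\ve=1/5$ refutes (ii) and (iii).

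In Theorem \ref{main2}, (i) implies the other statements by Theorem \ref{slow}. If (i) fails, Proposition \ref{ex3} with $\ve=1/5$ refutes (ii). It also refutes (iii), because a strategy as in (iii) would have $J(o,V)=\liminf u_T(o)/T>\bar\lambda(o)$.
\end{proof}

\begin{remark}\rm
An unbounded cost is essential in Propositions \ref{ex2} and \ref{ex3}. If $c$ is bounded, then $u_{S+T}\ge u_S+u_T-\|c\|$, so $u_T/T$ converges by Fekete's lemma. Repeating a $T$-good strategy and using \eqref{abel} shows that its limit equals both $\bar\lambda(z)$ and $\lim\alpha v_\alpha(z)$, whatever the rate. The gaps between these values thus arise from the combination of the two features introduced in \cite{PS}, non-uniform ergodicity and unbounded costs. Unlike Proposition \ref{ex1}, these two examples do not satisfy the uniform integrability imposed on the cost in \cite{PS}. Theorems \ref{slow} and \ref{fast} do not use it.
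\end{remark}

\end{document}
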